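# Undefined Kinks and the Collapse of Total Programs at Finite Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic differentiation (AD) is correct on ML-family languages whose primitives are differentiable on open domains and whose sign test is undefined at zero. We determine which total programs this convention leaves. At every type built from **real**, the unit type, products and function spaces, a program that terminates on polynomial arguments is contextually equivalent to a simply typed term without conditionals or recursion. One symbolic run computes that term. When the type also contains variants, sign tests and recursion can still be removed from total programs, up to equivalence in total contexts.

Two further results concern programs whose arithmetic consists of addition, multiplication and rational constants. Their totality is semi-decidable at all these types, although they form a Turing complete language. When they are total, their sign tests can be removed, up to equivalence in total contexts, even if the type mentions data types such as lists and trees.

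## 1 Introduction

Where a program switches branch, the derivative of the branch taken need not be the derivative of the function computed [5]. Abadi and Plotkin [2] avoid this difficulty by leaving a comparison undefined when it is a tie. Lucatelli Nunes and Vákár [1] adopt the same convention in a call-by-value language with higher-order functions and recursive types. They prove that every program between data types is differentiable on an open domain, and that dual numbers AD computes its derivative.

That theorem gives a derivative at every input only for total programs, so one wants to know which programs are total. At the type $\mathbf{real}^n\to\mathbf{real}$, an elementary connectedness argument shows that they are straight-line programs. We show that this collapse persists at every order. Throughout, real numbers are exact and primitives are continuous on open domains.

Our first contribution is the collapse theorem (Theorem 1). At types built from $\mathbf{real}$, $\mathbf 1$, $\times$ and $\to$, termination on polynomial arguments, operational totality and denotational totality coincide. A program with these properties may use sign tests and recursive types freely in its body. It is nevertheless equivalent, in all contexts, to a simply typed term over the same primitives.

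Secondly, we treat richer types. With variants, sign tests and recursion remain eliminable from total programs if we compare programs in total contexts (Theorem 2). An example shows that this restriction is necessary. With data types, recursion is of course needed. Sign tests are still eliminable in the same sense, provided that the arithmetic consists of $+$, $\times$ and rational constants (Theorem 3).

Finally, for that arithmetic, totality is recursively enumerable at every type without type recursion (Theorem 4). There is therefore a sound and complete termination checker at all these types. In the same language, totality at $\mathbf{nat}\to\mathbf{nat}$ is $\Pi^0_2$-complete.

## 2 Why ask which programs are total?

The partial features in [1] are motivated by piecewise definitions, truncated series and solvers with dynamic stopping criteria. Such routines are naturally higher-order: an integrator takes an integrand, and an inference procedure takes an integrator. A library author would like them to be defined on all reasonable arguments. Theorem 1 shows how much this demands. For instance, a program of type $(\mathbf{real}\to\mathbf{real})\to\mathbf{real}$ either is equivalent to one that takes a bounded number of samples, or is undefined on some polynomial.

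The first-order argument says that control flow is locally constant, and hence constant on $\mathbb R^n$. Three things obstruct it at higher types.

First, control flow does depend on the argument, which decides how often to invoke a callback and on which values. Totality of the whole program does not obviously make its callbacks total.

Second, a program can unfold forever without performing any test. An example is the recursively defined $R=\lambda F.\,F(\lambda x.\,R\,F)$.

Third, a test may be safe only because arguments are pure functions. The quantity
$$(x-y)^2+(f\,x-f\,y-1)^2$$
is always positive, but it would have zeros if the two calls could return unrelated numbers. At higher order, such constraints involve equality of functions.

We deal with these by instrumenting arguments (Lemma 8), by a probe that visits every callback (Lemma 5), and by polynomial interpolation at all simple types (Lemma 4).

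## 3 Syntax and semantics of an ML-like language

### 3.1 The language

We use the source language of [1], which is call-by-value FPC over a type of reals:
$$\tau,\sigma::=\mathbf{real}\mid\mathbf 0\mid\mathbf 1\mid\tau+\sigma\mid\tau\times\sigma\mid\tau\to\sigma\mid\alpha\mid\mu\alpha.\tau .$$
There is a constant for each real number. Each primitive $\mathrm{op}$ denotes a continuous function on an open set $\operatorname{dom}(\mathrm{op})\subseteq\mathbb R^n$, and $+$ and $\times$ are among the primitives. The test $\mathbf{sign}$ takes a real to $\mathbf{bool}=\mathbf 1+\mathbf 1$ and is undefined at $0$. General recursion and a divergent term $\Omega$ are definable from recursive types.

Evaluation is the usual left-to-right reduction in evaluation contexts $E$. A closed term *terminates* if it reduces to a value. A term that is stuck at an undefined primitive or test does not terminate.

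We use the following classes of closed types.

- *Simple types* are built from $\mathbf{real}$ and $\mathbf 1$ by $\times$ and $\to$.
- *Finite types* are those without $\mu$.
- *Data types* are those without $\to$.
- *Stratified types* are built from data types by $+$, $\times$ and $\to$. They include the other three classes.

A term is *simply typed* if all its subterms have simple types. It therefore contains no test and no recursion. It is *polynomial* if, in addition, its only primitives are $+$ and $\times$. Polynomial terms may contain arbitrary real constants.

The first-order argument is the following.

**Lemma 1.** *Let $x:\mathbf{real}\vdash s:\tau$, and suppose that $s[r/x]$ terminates for every $r\in\mathbb R$. Then all these runs perform the same sequence of reduction steps. Their terms differ only in real constants, which depend continuously on $r$.*

*Proof.* Fix $r$. Primitives are continuous on open domains, and $\mathbf{sign}$ is locally constant on an open domain. By induction along the finite run at $r$, all nearby inputs perform the same steps, with continuously varying constants. The shape of the run is thus locally constant on the connected space $\mathbb R$. ∎

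### 3.2 The Scott model

We interpret types as directed-complete partial orders. The set $[\![\mathbf{real}]\!]=\mathbb R$ is ordered discretely, and $[\![\sigma\to\tau]\!]$ consists of the Scott continuous maps $[\![\sigma]\!]\to[\![\tau]\!]_\bot$. Terms denote elements of $[\![\tau]\!]_\bot$, and we call an element other than $\bot$ *defined*.

We use the standard soundness and adequacy theorem for FPC [12]: reduction preserves denotations, and a closed term terminates if and only if its denotation is defined. In particular, terms with equal denotations are contextually equivalent. The $\omega$-cpo model of [1] is also adequate, so the two models agree on programs between data types. We use directed completeness because we need compact elements.

Write $x\uparrow y$, and call $x$ and $y$ *consistent*, if they have a common upper bound. Monotone maps preserve consistency. We need the following standard facts at simple types [3].

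- Every element is the directed supremum of the compact elements below it.
- Every nonempty, finite, pairwise consistent set of compact elements has a compact join.
- The compact functions are the finite joins of step functions $a\searrow b$, with $a$ and $b$ compact. Here $a\searrow b$ sends $x$ to $b$ if $a\sqsubseteq x$, and to $\bot$ otherwise.
- Two functions are consistent if and only if they are consistent at each argument.

### 3.3 Three notions of totality

**Definition 1 (Total program).** A closed term of stratified type is *total* if it reduces to a total value. All closed values of data types are total. Pairs and injections are total if their components are. A value $v:\sigma\to\tau$ is total if $v\,w$ is total for every total value $w:\sigma$.

Two closed terms $t,t':\tau$ are *totally equivalent* if $c\,t$ and $c\,t'$ have the same denotation for every total value $c:\tau\to\mathbf{real}$.

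**Lemma 2.** *A closed term $t$ of stratified type $\tau$ is total if and only if $c\,t$ terminates for every total value $c:\tau\to\mathbf{real}$.*

*Proof.* One direction is immediate. If $t$ is not total, unfolding the definition gives a finite sequence of projections, case selections and applications to total values that ends in non-termination. Let $c$ perform this sequence and then return $0$, also returning $0$ in every unselected branch. This $c$ is total. ∎

A *polynomial element* of $[\![\tau]\!]$ is the denotation of a closed polynomial term. For simple $\tau$, we define subsets $P_\tau$ and $T_\tau$ of $[\![\tau]\!]$. Both contain everything at $\mathbf{real}$ and $\mathbf 1$, and both are defined componentwise at products. At function types,
$$\begin{aligned}P_{\sigma\to\tau}&=\{f: f(d)\in P_\tau\text{ for every polynomial element }d\},\\ T_{\sigma\to\tau}&=\{f: f(d)\in T_\tau\text{ for every }d\in T_\sigma\}.\end{aligned}$$
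Thus $P$ expresses termination on polynomial arguments. The predicate $T$ expresses totality against all total elements of the model, including discontinuous real functions. By the usual logical relations induction, closed polynomial terms are total and denote elements of $T$.

## 4 Polynomial interpolation at higher types

Given reals $r_i$ and finitely many elements $y_i$ of a simple type, define $\sum_i r_iy_i$ by induction on the type. It is the usual sum at $\mathbf{real}$, trivial at $\mathbf 1$, and componentwise at products. At a function type, it sends $x$ to $\sum_i r_i\,y_i(x)$ if every $y_i(x)$ is defined, and to $\bot$ otherwise. A polynomial term computes this operation.

**Lemma 3.** *If $\sum_i r_i=1$, and $y_i\uparrow z$ whenever $r_i\neq0$, then $\sum_i r_iy_i\uparrow z$.*

*Proof.* At $\mathbf{real}$, consistency is equality. Products are treated componentwise. At a function type, apply the induction hypothesis at each argument where both sides are defined. ∎

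The next proof follows the pattern of the Kleene–Kreisel density theorem [6, 19]. A polynomial partition of unity replaces definition by cases.

**Lemma 4 (Interpolation).** *Let $\tau$ be simple.*

**(A)** *Every compact $a\in[\![\tau]\!]$ is consistent with some polynomial element $\hat a$.*

**(B)** *If $a,b\in[\![\tau]\!]$ are compact and inconsistent, there is a polynomial element $e$ of type $\tau\to\mathbf{real}$ such that $e(x)\in\{\bot,1\}$ for all $x\uparrow a$, and $e(x)\in\{\bot,0\}$ for all $x\uparrow b$.*

*Proof.* We prove both statements by induction on $\tau$. At $\mathbf{real}$, take $\hat a=a$ and $e(x)=(a-b)^{-1}(x-b)$. The unit type is trivial. At a product, use (A) in each component and (B) in a component where $a$ and $b$ are inconsistent. Now consider $\sigma\to\tau$.

For (B), there is an $x$ at which $a(x)$ and $b(x)$ are defined and inconsistent. Since $a$ and $b$ are finite joins of step functions, these two values are compact, and we can take $x$ compact. Let $e'$ separate them as in (B), and put $e=\lambda f.\,e'(f\,\hat x)$. If $f\uparrow a$, then $f(\hat x)\uparrow a(x)$, so $e(f)\in\{\bot,1\}$. The case $f\uparrow b$ is symmetric.

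For (A), write $a=\bigsqcup_{i\in I}(a_i\searrow b_i)$. For each unordered pair $\{i,j\}$ with $a_i$ and $a_j$ inconsistent, use (B) to choose $e_{ij}$ for $(a_i,a_j)$, and put $e_{ji}=1-e_{ij}$.

An *orientation* $\omega$ selects a winner and a loser in each such pair. Let $w_\omega(x)$ be the product over these pairs of $e_{ij}(x)$, where $i$ is the winner and $j$ the loser. Whenever all factors are defined,
$$\sum_\omega w_\omega(x)=\prod_{\{i,j\}}\bigl(e_{ij}(x)+e_{ji}(x)\bigr)=1 .$$

Let $I_\omega$ be the set of indices that never lose. The $a_i$ with $i\in I_\omega$ are pairwise consistent, and hence so are the corresponding $b_i$. Choose a polynomial element $y_\omega$ consistent with their join. If $I_\omega$ is empty, choose any polynomial element. Put
$$\hat a=\lambda x.\sum_\omega w_\omega(x)\,y_\omega .$$

Suppose that $a(x)$ and $\hat a(x)$ are both defined. Then $a(x)=\bigsqcup_{i\in J}b_i$, where $J=\{i:a_i\sqsubseteq x\}$ is nonempty. If some $i\in J$ loses to $j$ in $\omega$, then $e_{ji}(x)=0$, so $w_\omega(x)=0$. Hence $w_\omega(x)\ne0$ implies $J\subseteq I_\omega$, and therefore $y_\omega\uparrow a(x)$. Lemma 3 gives $\hat a(x)\uparrow a(x)$. ∎

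## 5 Tracing a higher-order program

### 5.1 Histories and obligations

In this section, all free variables have type $\mathbf{real}$ or a simple function type. An *operand* is a real variable or a real constant. A *pattern* $p$ of simple type is a nested tuple of fresh variables, with one variable for each component of real or function type.

A term with such free variables is either a value or has a unique decomposition $E[r]$. Here $r$ is a $\beta$-redex (an application of an abstraction, a let, or a match), or $\mathrm{op}(\vec a)$, or $\mathbf{sign}\,a$, or $f\,v$. In these forms, $a$ and $\vec a$ are operands, $f$ is a variable and $v$ is a value.

A *history* $\Gamma$ is a list of entries of three forms:
$$\lambda p,\qquad x=\mathrm{op}(\vec a),\qquad p=f\,w .$$
The value $w$ is simply typed, and right-hand sides mention only earlier variables. The patterns in the entries $\lambda p$ together form the *input* of $\Gamma$, which has a simple type.

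Given an input $d$ in the model, executing the entries in order gives an environment $\Gamma(d)$, or $\bot$. This is Scott continuous in $d$. The defined results are the *environments of* $\Gamma$. We call $\Gamma$ *total* if, for every $d\in T$, the environment $\Gamma(d)$ is defined and all its values lie in $T$.

Each operand has a *sample value* $\kappa(a)$. Constants are their own samples, and real variables in patterns have sample $0$. An entry $x=\mathrm{op}(\vec a)$ sets $\kappa(x)=\mathrm{op}(\kappa(\vec a))$.

An *obligation* is a triple $(\Gamma,\vec a,U)$, where $U$ is a set of real tuples. It is *valid* if $\rho(\vec a)\in U$ for every environment $\rho$ of $\Gamma$.

**Definition 2 (Trace).** For $s$ of simple type, the procedure $\mathrm{tr}(\Gamma,s)$ is as follows.

- **T1.** If $s=E[r]$ with $r$ a $\beta$-redex, contract $r$ and continue.
- **T2.** If $s=E[\mathrm{op}(\vec a)]$, abort unless $\kappa(\vec a)\in\operatorname{dom}(\mathrm{op})$. Record $(\Gamma,\vec a,\operatorname{dom}(\mathrm{op}))$ and return
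$$\mathbf{let}\ x=\mathrm{op}(\vec a)\ \mathbf{in}\ \mathrm{tr}\bigl((\Gamma,x=\mathrm{op}(\vec a)),E[x]\bigr).$$
- **T3.** If $s=E[\mathbf{sign}\,a]$, abort if $\kappa(a)=0$. Otherwise let $U$ be the component of $\mathbb R\setminus\{0\}$ that contains $\kappa(a)$, and let $b$ be the corresponding Boolean. Record $(\Gamma,a,U)$ and return $\mathrm{tr}(\Gamma,E[b])$.
- **T4.** If $s=E[f\,v]$, compute $w=\mathrm{tr}(\Gamma,v)$ and return
$$\mathbf{let}\ p=f\,w\ \mathbf{in}\ \mathrm{tr}\bigl((\Gamma,p=f\,w),E[p]\bigr).$$
- **T5.** If $s$ is an operand or $\langle\rangle$, return it. If $s$ is a pair of values, trace both components and pair the results. If $s$ is a value of function type, return $\lambda p.\,\mathrm{tr}((\Gamma,\lambda p),s\,p)$.

Any result is simply typed, and the trace of a value is a value. We write $\mathrm{tr}(t)$ when the history is empty.

### 5.2 Termination and soundness

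Define closed polynomial values $o_\tau:\tau$, the *probe*, and $k_\tau:\tau\to\mathbf 1$ by
$$\begin{aligned}
o_{\mathbf{real}}&=0,\quad o_{\mathbf 1}=\langle\rangle, & k_{\mathbf{real}}&=\lambda x.\langle\rangle,\quad k_{\mathbf 1}=\lambda x.\langle\rangle,\\
o_{\sigma\times\tau}&=\langle o_\sigma,o_\tau\rangle, & k_{\sigma\times\tau}&=\lambda\langle x,y\rangle.\ k_\sigma x;\ k_\tau y,\\
o_{\sigma\to\tau}&=\lambda x.\ k_\sigma x;\ o_\tau, & k_{\sigma\to\tau}&=\lambda f.\ k_\tau(f\,o_\sigma).
\end{aligned}$$
The probe exercises every callback that it receives, and all the reals that it supplies are zero.

**Lemma 5.** *If $t:\tau$ is closed and $[\![t]\!]\in P_\tau$, then $\mathrm{tr}(t)$ returns.*

*Proof.* By induction on $\tau$, the function $k_\tau$ is defined on $P_\tau$. Hence $k_\tau\,t$ terminates, by adequacy.

Let $s^\Gamma$ be obtained from $s$ by replacing real variables by their samples and function variables by probes. We show that $\mathrm{tr}(\Gamma,s)$ returns whenever $k\,s^\Gamma$ terminates, by induction on the length of that run.

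In T1–T3, the run performs the corresponding step. So the procedure does not abort, and the recursive call has a shorter run.

In T4, with $f:\sigma\to\sigma'$, the run proceeds as
$$k\,E^\Gamma[o_{\sigma\to\sigma'}\,v^\Gamma]\ \longrightarrow\ k\,E^\Gamma[k_\sigma v^\Gamma;\,o_{\sigma'}]\ \longrightarrow^+\ k\,E^\Gamma[o_{\sigma'}].$$
The terms $k_\sigma v^\Gamma$ and $k\,E^\Gamma[o_{\sigma'}]$ have shorter runs, and they are the terms belonging to the two recursive calls.

In T5, unfolding $k$ at a product or function type likewise gives shorter runs for the recursive calls. ∎

**Lemma 6.** *Suppose that $\mathrm{tr}(\Gamma,s)$ returns $n$ and that all obligations it records are valid. Then $[\![s]\!]\rho=[\![n]\!]\rho$ for every environment $\rho$ of $\Gamma$. This element lies in $T$ if all values of $\rho$ do.*

*Proof.* We use induction on the execution of the procedure. T1 preserves denotations. In T2, validity makes the primitive defined, so $\rho$ extends to an environment of the longer history. In T3, validity gives $[\![\mathbf{sign}\,a]\!]\rho=b$.

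In T4, the induction hypothesis gives $[\![v]\!]\rho=[\![w]\!]\rho$. If $\rho(f)$ is undefined at this element, both sides are $\bot$. Otherwise the result extends $\rho$ to an environment of the longer history. If the values of $\rho$ lie in $T$, then so does $[\![w]\!]\rho$, so the call is defined and its result lies in $T$.

In T5, pairs are treated componentwise. For a function, every argument $e$ gives an environment $\rho[p\mapsto e]$ of $(\Gamma,\lambda p)$. Its values lie in $T$ if $e$ and the values of $\rho$ do. The induction hypothesis gives both claims. ∎

## 6 Totality makes the trace exact

It remains to show that the obligations of a total program are valid. They quantify over all environments, whereas the hypothesis $P$ concerns polynomial ones. Interpolation closes this gap.

**Lemma 7.** *Let $\Gamma$ be a total history and $\vec a$ a tuple of its operands. Every point of*
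$$R=\{\rho(\vec a):\rho\text{ is an environment of }\Gamma\}$$
*is attained at a polynomial input. Moreover, $R$ is path-connected and contains $\kappa(\vec a)$.*

*Proof.* The map $G(d)=\Gamma(d)(\vec a)$ is Scott continuous with values in a flat domain. It therefore takes equal values at consistent inputs where it is defined. It is defined at all polynomial inputs, because $\Gamma$ is total.

If $G(d)$ is defined, then $G(d)=G(d_0)$ for some compact $d_0\sqsubseteq d$. Lemma 4 gives a polynomial element $\hat d_0\uparrow d_0$, and then $G(\hat d_0)=G(d)$.

Let $o$ be the probe of the input type. A call to a probe that returns yields a probe, so $G(o)=\kappa(\vec a)$. For polynomial $d$, the function
$$r\longmapsto G\bigl(r\,d+(1-r)\,o\bigr)$$
is computed by a program that terminates for every real $r$. It is continuous by Lemma 1. By Lemma 3, its values at $0$ and $1$ are $G(o)$ and $G(d)$. ∎

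**Lemma 8.** *Suppose that $\mathrm{tr}(\Gamma,s)$ returns, that $\Gamma$ is total, and that*
$$[\![s]\!]\,\Gamma(d)\in P\quad\text{for every polynomial input }d.\tag{6.1}$$
*Then all recorded obligations are valid.*

*Proof.* We use induction on the execution, checking that each recursive call satisfies the hypotheses. For T1 this is immediate. For T5 it follows from the definition of $P$.

In T2, (6.1) says that the operands lie in $\operatorname{dom}(\mathrm{op})$ at polynomial inputs. Lemma 7 makes the obligation valid. The longer history is then total, and $E[x]$ satisfies (6.1).

In T3, (6.1) and Lemma 7 show that the range of $a$ omits $0$. That range is connected and contains $\kappa(a)$, so it lies in $U$. The obligation is valid, and $E[b]$ satisfies (6.1).

In T4, we have $s=E[f\,v]$ with $v:\sigma$. We first show that $v$ satisfies (6.1). Suppose instead that $[\![v]\!]\rho\notin P_\sigma$, where $\rho=\Gamma(d)$ and $d$ is polynomial. The failure is witnessed by finitely many projections and applications to polynomial elements. Hence there is a polynomial $c:\sigma\to\mathbf 1$ with $c([\![v]\!]\rho)=\bot$.

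Define polynomial maps $I_\tau:\tau\to\tau$. They are identities at $\mathbf{real}$ and $\mathbf 1$, they act componentwise at products, and
$$I_{\sigma'\to\tau}(g)=\begin{cases}\lambda x.\ c\,x;\ I_\tau(g\,x)&\text{if }\sigma'=\sigma,\\ \lambda x.\ I_\tau(g\,x)&\text{otherwise.}\end{cases}$$
By induction on $\tau$, the element $I_\tau(e)$ is defined and lies below $e$. So $I(d)$ is a polynomial input, and $\rho'=\Gamma(I(d))$ is defined and lies below $\rho$.

Elements of the form $I(e)$ are closed under taking components and defined results of application. Every function variable of $\Gamma$ is obtained from the input in this way, so $\rho'(f)$ has this form. It is therefore undefined wherever $c$ is. By monotonicity,
$$c([\![v]\!]\rho')\sqsubseteq c([\![v]\!]\rho)=\bot .$$
Hence $[\![s]\!]\rho'=\bot$, which contradicts (6.1).

The induction hypothesis now makes the obligations of $\mathrm{tr}(\Gamma,v)$ valid. By Lemma 6, $v$ and $w$ agree in all environments of $\Gamma$, and $w$ lies in $T$ when the environment does. So $(\Gamma,p=f\,w)$ is total and $E[p]$ satisfies (6.1). The induction hypothesis applies to the second call as well. ∎

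**Theorem 1 (Collapse).** *Let $t$ be a closed term of the full language whose type $\tau$ is simple. The following are equivalent.*

1. *$t$ terminates on polynomial arguments, that is, $[\![t]\!]\in P_\tau$.*
2. *$t$ is total.*
3. *$[\![t]\!]\in T_\tau$.*
4. *$\mathrm{tr}(t)$ returns and all its obligations are valid.*

*In that case $[\![t]\!]=[\![\mathrm{tr}(t)]\!]$, so $t$ is contextually equivalent to a simply typed term.*

*Proof.* Lemmas 5 and 8 give (1)⇒(4). Lemma 6 gives (4)⇒(3) and the equality of denotations. We have (2)⇒(1) by induction on $\tau$, since polynomial terms are total.

For (3)⇒(2), use induction on $\tau$. By adequacy, $t$ reduces to a value $v$, and only function types need an argument. If $w$ is a total argument, the implications already proved give $[\![w]\!]\in T$. Then $[\![v\,w]\!]\in T$, so $v\,w$ is total by the induction hypothesis. ∎

### 6.1 Consequences for AD

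Suppose that the primitives are differentiable and come with correct derivative programs. Then [1, Theorem 6] states that the AD transform of any program between data types denotes the derivative of that program's denotation.

**Corollary 1.** *Under these assumptions, let $t$ be a total closed term of simple type, and let $C[t]$ be any program between data types. Then the AD transforms of $C[t]$ and $C[\mathrm{tr}(t)]$ denote the same partial function.*

A total higher-order routine can thus be traced once, on the probe, and the trace can be used at every call site. This holds even if the surrounding program is partial and passes partial functions to it.

The claim about integrators in Section 2 also follows. At the type $(\mathbf{real}\to\mathbf{real})\to\mathbf{real}$, the body of a trace is a finite sequence of primitive operations and calls to the argument.

## 7 Variant types and data types

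### 7.1 Finite types

**Theorem 2.** *Every total closed term of finite type is totally equivalent to a term that contains neither $\mathbf{sign}$ nor recursive types.*

*Proof.* For each finite type $\tau$, we construct a finite sum $N\tau$ of simple types, together with total values $\varphi_\tau:\tau\to N\tau$ and $\psi_\tau:N\tau\to\tau$ satisfying
$$[\![\psi_\tau\circ\varphi_\tau]\!]\sqsubseteq\mathrm{id}.\tag{7.1}$$
They contain no tests, and no recursion apart from occurrences of $\Omega$ at simple types.

At $\mathbf{real}$, $\mathbf 1$ and $\mathbf 0$, take identities. At sums, concatenate the lists of summands. At products, use distributivity.

For function types, let $N\sigma=\sum_{i\in I}A_i$ and $N\tau=\sum_{j\in J}B_j$, and put
$$N(\sigma\to\tau)=\sum_{u:I\to J}\ \prod_{i\in I}(A_i\to B_{u(i)}).$$
Given $f$, let $f_i=\lambda x.\,\varphi_\tau(f(\psi_\sigma(\mathrm{in}_i\,x)))$. The map $\varphi$ computes $u(i)$ as the tag of $f_i\,o_{A_i}$. It returns $\mathrm{in}_u\langle g_i\rangle_i$, where
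$$g_i=\lambda x.\ \mathbf{case}\ f_i\,x\ \mathbf{of}\ \{\mathrm{in}_{u(i)}\,y\to y\mid\_\to\Omega\}.$$
In the other direction, put
$$\psi(\mathrm{in}_u\langle g_i\rangle_i)=\lambda z.\ \mathbf{case}\ \varphi_\sigma z\ \mathbf{of}\ \{\mathrm{in}_i\,x\to\psi_\tau(\mathrm{in}_{u(i)}(g_i\,x))\}_i .$$
Inequality (7.1) follows from $\mathrm{in}_{u(i)}(g_i\,x)\sqsubseteq f_i\,x$ and the induction hypotheses. These also show that $\psi$ is total.

For $\varphi$, let $f$ and $x:A_i$ be total. Then $f_i(r\,x+(1-r)\,o_{A_i})$ terminates for every real $r$. By Lemma 1, its tag is independent of $r$. By Lemma 3, this tag equals both that of $f_i\,x$ and that of $f_i\,o_{A_i}$. So the branch $\Omega$ is not taken, and $g_i$ is total.

Now let $t:\tau$ be total. Then $\varphi_\tau t$ reduces to $\mathrm{in}_j\,v$, where $v$ is total and has simple type. Put $m^-=\psi_\tau(\mathrm{in}_j\,\mathrm{tr}(v))$. By Theorem 1, it has the same denotation as the total term $\psi_\tau(\varphi_\tau t)$, and so $[\![m^-]\!]\sqsubseteq[\![t]\!]$.

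Obtain $m$ from $m^-$ by replacing each $\Omega$ by a probe. Then $[\![m^-]\!]\sqsubseteq[\![m]\!]$. For total $c$, the term $c\,m^-$ denotes a real number, so $c\,t$ and $c\,m$ denote the same number. ∎

Total equivalence cannot be improved to contextual equivalence here. Suppose that the only primitives are $+$ and $\times$, and consider
$$t=\lambda\langle f,x\rangle.\ \mathbf{if}\ f\,x=f\,0\ \mathbf{then}\ \mathbf{true}\ \mathbf{else}\ \mathbf{sign}\,x$$
of type $(\mathbf{real}\to\mathbf{bool})\times\mathbf{real}\to\mathbf{bool}$. It is total.

Let $m$ have this type and contain no sign tests or recursion. Choose $\xi>0$ transcendental over the constants of $m$. Run $m$ at $\xi$ and at $-\xi$, answering each call to $f$ by whether its argument is nonzero. The two finite runs receive the same answers, so they return the same Boolean. For small $\varepsilon>0$, the program $f=\lambda y.\,\mathbf{sign}(y^2-\varepsilon)$ gives exactly these answers. With this $f$, the term $t$ distinguishes $\xi$ from $-\xi$.

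### 7.2 Stratified types

A *ring program* is a term whose primitives are $+$ and $\times$ and whose real constants are rational. It may use $\mathbf{sign}$ and recursive types. Its totality still refers to arguments from the full language.

**Theorem 3.** *Every total closed ring program of stratified type is totally equivalent to a ring program without $\mathbf{sign}$.*

*Proof.* Let $t:\tau$ be such a program. Obtain $t^\circ:\tau^\circ$ by renaming $\mathbf{real}$ to a new base type $\mathbf{real}^\circ$, with its own constants, arithmetic and sign test. Add two operations $\mathrm{in}:\mathbf{real}\to\mathbf{real}^\circ$ and $\mathrm{out}:\mathbf{real}^\circ\to\mathbf{real}$.

Extend these to all stratified types. They act structurally on sums, products and data types. At function types, put $\mathrm{out}(f)=\lambda x.\,\mathrm{out}(f(\mathrm{in}\,x))$, and symmetrically for $\mathrm{in}$.

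Fix a total value $c:\tau\to\mathbf{real}$, and let $Q=c\,(\mathrm{out}\,t^\circ)$. We compare several implementations of $\mathbf{real}^\circ$.

For $r\in\mathbb R$, let $Q_r$ implement it by $\mathbf{real}$, with $\mathrm{in}(x)=rx$ and $\mathrm{out}(x)=x$. All the coercions are then total, so $Q_r$ terminates. By Lemma 1, $Q_0$ and $Q_1$ perform the same steps. At $r=1$ the coercions denote identities, so $Q_1$ returns the value of $c\,t$.

Let $Q_*$ implement $\mathbf{real}^\circ$ by $\mathbf{real}\times\mathbf{rat}$, where $\mathbf{rat}$ is a data type of rationals that does not involve $\mathbf{real}$. Constants and arithmetic act on both components. We put $\mathrm{in}(x)=\langle x,0\rangle$ and let $\mathrm{out}$ be the first projection. The sign test inspects the rational component using discrete code.

Count each of these operations as one step. By induction on steps, $Q_*$ follows the common run of $Q_0$ and $Q_1$ and maintains this invariant:

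- a constant of type $\mathbf{real}$ has its value from $Q_1$;
- a constant of type $\mathbf{real}^\circ$ is the pair of its values from $Q_1$ and $Q_0$.

Indeed, arithmetic and the coercions preserve the invariant. A test on $\mathbf{real}$ has its outcome from $Q_1$, a test on $\mathbf{real}^\circ$ has its outcome from $Q_0$, and these two runs have the same outcomes.

Thus $Q_*$ returns the value of $c\,t$. Under this implementation, $\mathrm{out}\,t^\circ$ is a ring program that is independent of $c$ and contains no $\mathbf{sign}$. ∎

## 8 Recognising total programs

To check obligations, we need the range of a higher-order polynomial term. Polynomial terms always terminate, so we may calculate with them in the set-theoretic model.

In that model, every simple type is definably isomorphic to a product of types $\tau_1\times\dots\times\tau_k\to\mathbf{real}$, where the $\tau_j$ again have this form and $k=0$ means $\mathbf{real}$. We may assume that all variables have such types. The long $\beta\eta$-normal form of a term of type $\mathbf{real}$ is then an *expression*, meaning a polynomial in *atoms*
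$$f(\lambda\vec x_1.Q_1,\dots,\lambda\vec x_k.Q_k),$$
where $f$ is a variable and the $Q_j$ are expressions. We identify expressions up to renaming of bound variables and the commutative ring laws, at every depth. Occurrence always refers to the form with like monomials collected and zero monomials removed.

Fix a finite set of variables, called *parameters*. An atom is *closed* if its free variables are parameters. It is *minimal* if it is closed and no closed atom occurs properly inside it.

**Lemma 9 (Independence).** *Let $A_1,\dots,A_m$ be distinct minimal atoms with real coefficients, and let $r_1,\dots,r_m\in\mathbb R$. There are polynomial values of the parameters at which each $A_i$ equals $r_i$.*

The proof is in Appendix A.

**Lemma 10.** *Let $e:\mathbf{real}$ be a polynomial term with rational constants. Its range, as its free variables run over polynomial elements, is defined by a first-order formula over the ordered field $\mathbb R$. This formula is computable from $e$.*

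*Proof.* Take the free variables as parameters and normalise $e$. While the expression is not constant, select a minimal atom in it. If the same atom was selected earlier, reuse the value assigned then. Otherwise assign it an arbitrary real value. Replace the atom by its value and collect terms again. Each round decreases the number of atom occurrences, counted with multiplicity, so the process ends with a constant.

The possible final constants are exactly the range of $e$. Given values of the parameters, we can assign each selected atom its actual value. Conversely, Lemma 9 realises any sequence of assignments, and under the resulting parameter values every round preserves the value of the expression.

The process guesses a bounded number of reals. It then performs a bounded number of ring operations and zero tests on coefficients. Unfolding its finite decision tree gives the formula. ∎

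**Theorem 4.** *Totality of closed ring programs of finite type is recursively enumerable, uniformly in the type. It is $\Sigma^0_1$-complete at every simple type.*

*Proof.* First let the type be simple. Tracing is effective, because all samples are rational. By Theorem 1, it suffices to run $\mathrm{tr}(t)$ and, if it returns, to decide its finitely many obligations.

Those from T2 are trivial, since $+$ and $\times$ are total. Every history consists of polynomial terms and is therefore total. By Lemma 7, an obligation $(\Gamma,a,U)$ from T3 is valid exactly when the polynomial term that executes $\Gamma$ and returns $a$ takes values in $U$ at all polynomial inputs. This is decidable by Lemma 10 and Tarski's decision procedure for the real field [22].

For a finite type $\tau$, we claim that $t$ is total exactly when $\varphi_\tau t$ reduces to some $\mathrm{in}_j\,v$ with $v$ total. Necessity is the totality of $\varphi_\tau$. For sufficiency, $\psi_\tau(\mathrm{in}_j\,v)$ is total and lies below $t$ by (7.1), so Lemma 2 applies. The value $v$ is a ring program of simple type, which reduces the problem to the first case.

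For hardness, take the program that simulates a given Turing machine and then returns $o_\tau$. It is total if and only if the machine halts. ∎

## 9 Final remarks

The collapse does not depend on the particular test $\mathbf{sign}$. Suppose that we add any partial test $q:\mathbb R^n\rightharpoonup\mathbf{bool}$ and that first-order programs remain continuous on open domains, as the correctness theorem of [1] requires. Then "if $q(x)$ then $1$ else $-1$" is an admissible primitive, and $q$ is its composite with $\mathbf{sign}$. Theorems 1 and 2 therefore apply to the extended language.

A language can escape the collapse by branching in a way that exposes no Boolean. Let $\chi$ be smooth and vanish exactly on $(-\infty,0]$. Let $\mathrm{fade}(x,g)$ return $0$ without calling $g$ when $x<0$, and return $\chi(x)\cdot g\langle\rangle$ otherwise. Then $h(x)=\mathrm{fade}(x,\lambda\_.\,1+h(x-1))$ is total and smooth, with unbounded recursion depth. We have not determined which total functionals such a construct defines.

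Two other questions remain open. We have not treated interfaces with function types under $\mu$, such as streams. We also do not know how far Theorem 4 extends beyond ring arithmetic.

## 10 Related work

The language and its AD theorem are due to Lucatelli Nunes and Vákár [1]. Abadi and Plotkin [2] use the local constancy of first-order traces, and we claim no novelty for Lemma 1. Barthe et al. [4] use open logical relations to confine the first-order functions of a simply typed calculus to the class generated by its primitives. Theorem 1 concerns programs of every order in a language with recursive types.

Mazza and Pagani [18] keep conditionals total and prove that AD is correct almost everywhere. Their language does not collapse, since it has a total ReLU. Hückelheim, Larson and Menickelly [13] explore several branches near a tie. AD for total languages is studied in [14, 17, 23]. For total primitives, our results show that the partial features of [1] add no total programs at finite types, up to the equivalences stated above.

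The closest limitative results that we know concern exact real computation in the interval domain. Escardó, Hofmann and Streicher [9] show that addition there requires a form of parallelism. Farjudian [10] proves piecewise affinity of functions definable in sequential fragments of Real-PCF. Over the natural numbers, the situation is different from ours. Operational and denotational totality differ in PCF [20], and higher-order recursion defines total functionals that iteration does not [16].

Several of our techniques adapt known ones. The trace combines normalisation by evaluation [7], type-directed partial evaluation [8] and eager normal forms [15] with concrete sample values. Lemma 4 follows the simultaneous proof of density and separation in [6], and weighted combinations appear in Normann's density theorem over the reals [19]. The wrappers in Lemma 8 and Theorem 3 resemble higher-order contracts [11]. The finite supply of names in Appendix A is in the spirit of Statman's finite completeness theorem [21].

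## A Independence of minimal atoms

We prove Lemma 9. Each parameter will sample its arguments at finitely many points and return a number that encodes the samples, except when the samples identify one of the $A_i$.

**Samplers.** The *width* of an expression or atom is the largest number of variables bound along a chain of nested abstractions. Let $W$ bound the widths of the $A_i$. For each of the finitely many types occurring within the parameter types, choose $2W$ fresh *names*. A *head* is a name or a parameter.

A *slot* of a head $h:\tau_1\times\dots\times\tau_k\to\mathbf{real}$ is a pair $(j,\vec b)$, where $\vec b$ is a tuple of names of the argument types of $\tau_j$. Given functions $H_h:\mathbb R^{\mathrm{slots}(h)}\to\mathbb R$, define by induction on types
$$\bar h(g_1,\dots,g_k)=H_h\Bigl(\bigl(g_j(\bar b_1,\dots,\bar b_l)\bigr)_{(j,\vec b)}\Bigr).$$

**Symbols.** Let $K\subset\mathbb R$ be the countable field generated by the $r_i$ and the coefficients of the $A_i$. Generate a countable set $\Sigma$ of formal *symbols* inductively, with one symbol $[h,z]$ for each head $h$ and each $z\in K[\Sigma]^{\mathrm{slots}(h)}$. Since $\mathbb R$ has infinite transcendence degree over $K$, we may identify $\Sigma$ with an algebraically independent set of reals. Then $K[\Sigma]$ is a subring of $\mathbb R$.

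**Matching.** A *naming* $\nu$ is an injective, type-preserving map from finitely many non-parameter variables to names. We extend it by the identity on parameters. For atoms and expressions over $K$ whose free variables are covered by $\nu$, define matching as follows.

- A symbol $[h,z]$ *$\nu$-matches* $f(\lambda\vec x_1.Q_1,\dots,\lambda\vec x_k.Q_k)$ if $h=\nu(f)$ and, for every $j$ and every naming $\nu'$ extending $\nu$ to the fresh variables $\vec x_j$, the entry $z(j,\nu'(\vec x_j))$ $\nu'$-matches $Q_j$.
- Write an expression as $q(B_1,\dots,B_l)$, where the $B_i$ are its distinct outermost atoms. A number *$\nu$-matches* it if the number equals $q(s_1,\dots,s_l)$ for symbols $s_i$ that $\nu$-match the $B_i$.

Matching has two properties.

**(M1)** Matching persists when the naming is extended. This follows by induction, since an extension of the larger naming to $\vec x_j$ restricts to an extension of the smaller one.

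**(M2)** Among atoms and expressions of width at most $2W-|\operatorname{dom}\nu|$, a symbol $\nu$-matches at most one atom, and a number $\nu$-matches at most one expression. Here $\operatorname{dom}\nu$ excludes the parameters.

We prove (M2) by induction on nesting depth. Two atoms matched by one symbol have the same leading variable, because $\nu$ is injective. The width bound provides an extension $\nu'$ for each argument, so their bodies agree by the induction hypothesis.

Now suppose that a number matches two expressions. By the case of atoms, sending each symbol used in these two matches to the atom that it matches is a well-defined map. By algebraic independence, this map extends to a $K$-algebra homomorphism on the ring generated by those symbols. The homomorphism sends the number to both expressions, so they are equal.

**The interpretation.** For $z\in K[\Sigma]^{\mathrm{slots}(h)}$, put
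$$H_h(z)=\begin{cases}r_i&\text{if }[h,z]\text{ matches }A_i\text{ under the empty naming},\\ [h,z]&\text{if there is no such }i.\end{cases}$$
This is well defined by (M2). Put $H_h=0$ elsewhere, and interpret each parameter $f$ by $\bar f$. Expressions over $K$ then take values in $K[\Sigma]$ under every assignment of names to their other variables, whether injective or not.

Consider an expression or atom occurring in some $A_i$, and let $\nu$ name the variables bound above it. Interpret each such variable $x$ by $\overline{\nu(x)}$. We prove two claims simultaneously by structural induction.

1. For an atom with leading variable $f$ and tuple of samples $z$, the symbol $[\nu(f),z]$ $\nu$-matches the atom.
2. The value of an expression strictly inside $A_i$ $\nu$-matches that expression.

Claim 1 follows from claim 2 for the bodies of the arguments.

For claim 2, let $B$ be an outermost atom of the expression, and let $[h,z]$ be its symbol from claim 1. Suppose that this symbol matches some $A_j$ under the empty naming. By (M1), it also $\nu$-matches $A_j$. Since $|\operatorname{dom}\nu|\le W$, property (M2) gives $B=A_j$. This is impossible, because $A_j$ is closed and $A_i$ is minimal. Hence the value of $B$ is the symbol $[h,z]$ itself, which proves claim 2.

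Applying claim 1 to $A_i$ with the empty naming shows that $A_i$ has the value $r_i$.

Finally, the $A_i$ contain finitely many atoms, and there are finitely many assignments of names to their variables. Their evaluation therefore consults each $H_h$ at finitely many points. Replace each $H_h$ by a real polynomial that agrees with it at those points. The values of the $A_i$ are unchanged, and every $\bar h$ is now defined by a polynomial term. ∎
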